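\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ev}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\title{Percolation of memories in the Hopfield model with a growing number of patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the Hopfield model forgets. We consider its Metropolis dynamics at inverse temperature $1<\beta\le 3/2$, with $n$ spins and $p\to\infty$ unbiased binary patterns, where $p\log p/n\to\gamma\in[0,\infty)$. To leading order all memories have the same depth and all gates between them have the same height, so the long-time behaviour is decided by the disorder. We identify the window of exponentially long times in which the memories are lost and find the limiting fraction of survivors. The same function gives the limiting distribution of the $2p$ smallest eigenvalues of the dynamics. For $\gamma=0$ it is the number of components per vertex of an Erd\H os--R\'enyi graph. In this case the dynamics goes through a percolation transition, below which it ages according to an explicit formula. For $\gamma>0$ the limit is different and is given by a multi-type branching process.
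\end{abstract}

\section{Introduction}

The subject of this paper is the Hopfield model \cite{pf,hop} on the time scale at which thermal noise erases its memories. Let $\xi_1,\dots,\xi_p$ be independent and uniform on $\{-1,1\}^n$. The order parameters and the Gibbs measure are
\[
X(\sigma)=\Big(\frac1n\langle\sigma,\xi_j\rangle\Big)_{j\le p},\qquad \mu(\sigma)\propto\exp\Big(\frac{\beta n}{2}|X(\sigma)|^2\Big),\qquad\sigma\in\{-1,1\}^n .
\]
This is the model of \cite{shk} with the classical potential $v(x)=|x|^2/2$. We work under the following assumption throughout.

\begin{assumption}\label{ass}
The parameter $\beta\in(1,3/2]$ is fixed, $p=p(n)\to\infty$, and $p\log p/n\to\gamma\in[0,\infty)$.
\end{assumption}

Let $m>0$ solve $m=\tanh\beta m$, and put
\begin{gather*}
x_*=\beta m,\qquad \psi(x)=\frac{x^2}{2\beta}-\log\cosh x,\qquad \Delta=-\frac{\psi(x_*)}2,\qquad \kappa=\frac12\log\cosh x_*,\\
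\eta_1=\beta^{-1}-1+m^2,\qquad \eta_2=\beta^{-1}-1+m^2/2 .
\end{gather*}
These constants are positive (for $\eta_2$ see Lemma \ref{cos}). Memories come in pairs. We index them by $V=\{\pm1,\dots,\pm p\}$, with $\xi_{-j}=-\xi_j$ and $e_{-j}=-e_j$ for the unit vectors of $\R^p$. Their overlaps are $R_{ab}=\langle\xi_a,\xi_b\rangle$. The network is in memory $a$ if its configuration lies in
\[
M_a=\{\sigma:\ |X(\sigma)-me_a|\le m/4\}.
\]

The dynamics $(\sigma_t)_{t\ge0}$ flips the $i$-th spin at rate $\min(1,\mu(\sigma^i)/\mu(\sigma))$, where $\sigma^i$ is the flipped configuration. Given the patterns, $P_a$ and $E_a$ refer to the dynamics started in the retrieval state of $a$, in which the spins are independent with means $m\xi_a(i)$. The symbols $\pp,\ev$ refer to the patterns.

The time window is described by three sequences. Let $R_*$ be the level that a centred normal variable of variance $n$ exceeds with probability $1/(2p)$, so that $R_*\sim\sqrt{2n\log p}$. Let
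\[
d_n=\sqrt{\frac{n}{2\log p}},\qquad \theta_n=\kappa d_n .
\]
The limit is described by a branching process with parameters
\[
s_1=\frac{m^2\sqrt\gamma}{\kappa\eta_1},\qquad s_2=\frac{m^2\sqrt\gamma}{4\kappa\eta_2}.
\]
Its root has a mark $G_o\sim N(0,1)$, and all other individuals have independent $N(s_2,1)$ marks. Given $G_o$, an individual with mark $G$ has a Poisson number of children with mean $\lambda\exp(s_2G-s_1G_o+3s_2^2/2)$. Let $u_\gamma(\lambda)$ be the probability that no mark exceeds $G_o$. Our main result is the following.

\begin{theorem}\label{main}
Under Assumption \ref{ass} there is a deterministic sequence $T_n$ with
\begin{equation}\label{Tn}
\log T_n=n\Delta-\kappa R_*+O(p+\log n)
\end{equation}
such that, for all $\lambda>0$ and $0<\varepsilon<m/2$, at time $t=t_n(\lambda):=T_n\lambda^{\theta_n}$,
\begin{align*}
\frac1p\,\#\{j\le p:\ E_j|X_j(\sigma_t)-m|<\varepsilon\}&\longrightarrow u_\gamma(\lambda),\\
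\frac1p\,\#\{j\le p:\ E_j|X_j(\sigma_t)|<\varepsilon\}&\longrightarrow 1-u_\gamma(\lambda)
\end{align*}
in probability. If $q=q(\lambda)$ is the smallest positive solution of $q=e^{-\lambda(1-q)}$, then
\[
u_0(\lambda)=q-\lambda q^2/2 .
\]
In particular, $u_0(\lambda)=1-\lambda/2$ for $\lambda\le1$, and $u_0$ is not analytic at $\lambda=1$.
\end{theorem}

So all but $o(p)$ of the memories are either intact or lost, and $u_\gamma$ is the forgetting curve of the network. It also describes the eigenvalues $0=\Lambda_1<\Lambda_2\le\cdots$ of minus the generator.

\begin{theorem}\label{spec}
Under Assumption \ref{ass}, with probability tending to one, $\Lambda_2$ and $\Lambda_{2p}$ are both $e^{-n\Delta+o(n)}$, and $\Lambda_{2p+1}\ge e^{-11n\Delta/12+o(n)}$. For every $\lambda>0$,
\[
\frac1{2p}\,\#\{k:\ \Lambda_k\le 1/t_n(\lambda)\}\longrightarrow u_\gamma(\lambda)\quad\text{in probability}.
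\]
\end{theorem}

For $\gamma=0$ one can read off from the overlaps where a lost memory goes. Let $\cG_n(\lambda)$ be the graph on $V$ that joins $a$ and $b\ne\pm a$ if $R_{ab}\ge R_*-d_n\log\lambda$. Let $\cC_n(\lambda)$ be the component of the vertex $1$, and let $a_n(\lambda)$ maximize $\sum_{l\le p}R_{al}^2$ over $a\in\cC_n(\lambda)$.

\begin{theorem}\label{age}
Let Assumption \ref{ass} hold with $\gamma=0$. Under $\pp\otimes P_1$ the following hold.
\begin{itemize}
\item[(a)] Fix $\lambda$ and $k$. On the event $|\cC_n(\lambda)|\le k$, up to an event of probability $o(1)$, the memories visited up to time $t_n(\lambda)$ are exactly those in $\cC_n(\lambda)$, and at time $t_n(\lambda)$ the network is in memory $a_n(\lambda)$.
\item[(b)] With probability tending to one the network is in some memory at time $t_n(\lambda)$. The probability that this memory is at distance $k\ge0$ from $1$ in $\cG_n(\lambda)$ tends to
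\[
q\Big(\frac{(\lambda q)^k}{k+1}-\frac{(\lambda q)^{k+1}}{k+2}\Big).
\]
These numbers sum to $q$, so mass escapes to infinity exactly when $\lambda>1$.
\item[(c)] For $0<\lambda_1<\lambda_2\le1$, the probability that the network is in the same memory at times $t_n(\lambda_1)$ and $t_n(\lambda_2)$ tends to
\[
\frac{\lambda_2}{\lambda_1}+\frac{\lambda_2-\lambda_1}{\lambda_1^2}\log(1-\lambda_1).
\]
\end{itemize}
\end{theorem}

\noindent{\bf Remark.} The scale $p\asymp n/\log n$ is a true threshold for the Erd\H os--R\'enyi picture. Since $m/\operatorname{artanh}m<1-m^2/3$, we have $\eta_1>4\eta_2$, and so $s_2>s_1$ when $\gamma>0$. The probability that the root is childless, and hence $u_\gamma(\lambda)$, then decays more slowly than any exponential in $\lambda$, whereas $u_0(\lambda)\sim e^{-\lambda}$.

The bound $\beta\le3/2$ is used only through Lemma \ref{cos}. Our mechanism does require some upper bound: at $\beta\approx1.74$ the constant $\eta_2$ changes sign, and the mixtures of two patterns acquire new unstable directions \cite{ags}. We prove nothing for $\beta>3/2$ or for $p\gg n/\log n$, and we do not compute Eyring--Kramers prefactors. The proofs apply without change to the heat-bath dynamics.

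\medskip
The potential theoretic study of disordered mean field models began in \cite{begk}, where the Hopfield model with a growing number of patterns is named as one of the ultimate goals. Sharp transition times have since been obtained for models with boundedly many wells \cite{bbi,bhm}. The paper \cite{shk} considers fixed $p$ and minima of different depths, and allows several saddle points of the same height. Our starting point is the extreme case of such ties, in which all minima and all relevant saddle points are tied and their number diverges. The closest earlier work known to us is the thesis \cite{adh}. It treats fixed $p$ and $\beta$ near $1$, and studies transitions through mixtures of two patterns together with the random corrections to their heights. The fluctuations of the weights of the wells were found in \cite{bm} for $p^2\log p=o(n)$, and the part of the spectrum of order one was derived for fixed $p$ in \cite{bim}.

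Transitions along large overlaps are postulated in a model of free recall \cite{rprt}, and a transition of percolation type was observed in simulations of networks with adaptation \cite{rt}. Aging of a Metropolis dynamics has been proved for the random energy model \cite{cw}. We know of no earlier description of the reversible Hopfield dynamics among a diverging number of memories.

The difficulty is one of precision. The barriers must be compared up to $o(\theta_n)=o(\sqrt n)$, while estimates that lose a constant factor per dimension give an error of order $p$, which may be as large as $n/\log n$. We use the Hubbard--Stratonovich transformation, which is standard in the statics of the model \cite{bg} and has been used for functional inequalities and sampling in \cite{bb,klr}. The proof has three ingredients. A comparison of $\psi$ with a cosine locates the lowest gates in every dimension. The weights of wells and gates are expanded to order $o(\sqrt p)$. Finally, an independence hidden in the patterns compares the Dirichlet form with that of a network on $V$ up to polynomial factors.

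In section 2 we analyse the wells and gates and find their local limit. Section 3 contains the bounds on the Dirichlet form, and section 4 the proofs of the three theorems. We write $\alpha=p/n$ and $\xi(i)=(\xi_1(i),\dots,\xi_p(i))$. Positive constants $c,C$ do not depend on $n$, and $n$ is always large. Note that $\alpha\to0$, $\sqrt p=O(\theta_n)$ and $\log n=o(\theta_n)$.

\section{Asymptotics of wells and gates}

{\bf 2.1. The rate function.} For $h\in\R^p$ let $S=\sum_jh_j\varepsilon_j$, with independent uniform signs $\varepsilon_j$, and let $\Phi(h)=\ev\psi(S)$. With $h_a=h\cdot e_a$, define cones, faces and their \emph{centres} by
\[
K_a=\{h:\ h_a=\|h\|_\infty\},\quad F_{ab}=K_a\cap K_b,\quad z_a=x_*e_a,\quad z_{ab}=\tfrac12(z_a+z_b).
\]
In a pair $ab$ we always assume $b\neq\pm a$. The function $\psi$ is even, decreases on $[0,x_*]$, increases afterwards, and satisfies $\psi(x)+2\Delta\ge c(|x|-x_*)^2$. All centres are critical points of $\Phi$, with $\Phi(z_a)=-2\Delta$ and $\Phi(z_{ab})=-\Delta$.

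\begin{lemma}\label{cos}
Let $\omega=\pi/x_*$. For all real $x$,
\[
\psi(x)\ge-\Delta+\Delta\cos\omega x+c\,\dist(x,\{0,\pm x_*\})^2 .
\]
Moreover, $\psi(x)>0$ for $|x|\ge2x_*$, and $2\eta_2=\psi''(0)+\psi''(x_*)>0$.
\end{lemma}

\begin{proof}
1) Let $b_l=\pi^2(l+\frac12)^2$ and $s_*=x_*^2$. We have $\cosh\sqrt s=\prod_{l\ge0}(1+s/b_l)$. Therefore $g(s)=\psi(\sqrt s)+2\Delta$ has the log-convex second derivative $\sum_l(s+b_l)^{-2}$. It has a double zero at $s_*$, so
\[
H(s)=\frac{g(s)}{(s-s_*)^2}=\int_0^1(1-t)\,g''(s_*+t(s-s_*))\,dt
\]
is log-convex on $[0,\infty)$. On the other hand,
\[
H_0(s)=\frac{2\Delta\cos^2(\omega\sqrt s/2)}{(s-s_*)^2}=\frac{2\Delta}{s_*^2}\prod_{l\ge1}\Big(1-\frac{s}{(2l+1)^2s_*}\Big)^2
\]
is log-concave on $[0,9s_*)$. Thus $\log(H/H_0)$ is convex there. It vanishes at $0$, with slope $\delta=\omega^2/4-(1-\beta^{-1})/(4\Delta)$.

2) We show that $\delta>0$. Put $v_l=s_*/b_l$. From $\tanh x/x=2\sum_l(b_l+x^2)^{-1}$ we get
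\[
(1-\beta^{-1})s_*=\sum_l\frac{2v_l^2}{1+v_l},\qquad 2\Delta=\sum_l\frac{(1+v_l)\log(1+v_l)-v_l}{1+v_l}.
\]
Since $1.5\tanh1.3<1.3$, we have $x_*<1.3$ and $v_l<0.69$. Hence
\[
(1+v_l)\log(1+v_l)-v_l\ge\frac{v_l^2}{2+2v_l/3}>\frac{4v_l^2}{\pi^2}.
\]
Summing gives $\pi^2\Delta>(1-\beta^{-1})s_*$, which is $\delta>0$.

3) It follows that $H\ge e^{\delta s}H_0$ on $[0,9s_*)$. For $|x|\le2x_*$ this gives
\[
\psi(x)+\Delta-\Delta\cos\omega x\ge(1-e^{-\delta x^2})g(x^2)\ge cx^2(|x|-x_*)^2 .
\]
It also gives $\psi(2x_*)>0$. As $\psi(x)/x^2$ is increasing on $(0,\infty)$, we have $\psi(x)\ge cx^2$ for $|x|\ge2x_*$. Comparing second derivatives at $0$ and $x_*$ proves the last claim.
\end{proof}

\begin{lemma}\label{land}
With a constant $c$ that does not depend on $p$:
\begin{itemize}
\item[(a)] $\Phi(h)\ge-2\Delta+c|h-z_a|^2$ on $K_a$;
\item[(b)] $\Phi(h)\ge-\Delta+c|h-z_{ab}|^2$ on $F_{ab}$;
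\item[(c)] $\Phi((1-t)h+tz_a)\le\Phi(h)+\frac{11}{12}\Delta$ for $h\in K_a$ and $0\le t\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $a=1$, $b=2$. Since $\Phi(h)\ge|h|^2/3-|h|$, we may assume $|h|\le6$ in (a) and (b). We use that $\|Q\|_2\le e^k\|Q\|_1$ for a polynomial $Q$ of degree $k$ in the signs \cite[Theorem 9.22]{od}.

1) Write $h=(h_1,y)\in K_1$ and $Q=S^2-x_*^2$. By the Cauchy--Schwarz inequality, $\Phi(h)+2\Delta\ge c\|Q\|_1^2\ge c\|Q\|_2^2$. Moreover,
\[
\|Q\|_2^2=(|h|^2-x_*^2)^2+2\sum_{j\ne l}h_j^2h_l^2\ge(|h|^2-x_*^2)^2+2|h|^2|y|^2\ge c|h-z_1|^2 .
\]
This proves (a).

2) Write $h=(s,s,y)$ and $Q=S(S^2-x_*^2)$. We have $|Q|\le\dist(S,\{0,\pm x_*\})(|S|+x_*)^2$. Lemma \ref{cos} and the same argument give
\[
\Phi(h)+\Delta\ge\Delta\cos^2(\omega s)\prod_l\cos(\omega y_l)+c\|Q\|_2^2 .
\]
The coefficients of $\varepsilon_1$ and $\varepsilon_1\varepsilon_2\varepsilon_l$ in $Q$ show that
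\[
\|Q\|_2^2\ge s^2(4s^2+3|y|^2-x_*^2)^2+36s^4|y|^2 .
\]
On $F_{12}$ we have $|y_l|\le s$. If $s\le x_*/4$, the product of cosines is at least $e^{-\omega^2|h|^2}\ge c$. If $x_*/4\le s\le x_*/2$, it is non-negative, and $\|Q\|_2^2\ge c|h-z_{12}|^2$.

At $s=x_*/2$ the product vanishes, so the bound in (b) holds there without the restriction $|y_l|\le s$. For $s>x_*/2$ we use the identity
\[
\psi(t+x)+\psi(t-x)=2\psi(t)+x^2/\beta-\log\big(1+\sinh^2x/\cosh^2t\big).
\]
It gives $\Phi(s,s,y)\ge\Phi(x_*/2,x_*/2,y)+\frac12(\psi(2s)-\psi(x_*))$, and (b) follows.

3) For (c), condition on $\varepsilon_1=1$, so that $S=h_1+U$ with $U$ symmetric. Moving $S$ towards $x_*$ does not increase $\psi(S)$ if $S\ge0$. If $S<0$, it increases $\psi(S)$ by at most the negative part $\psi(S)^-\le2\Delta$. By Lemma \ref{cos}, $\psi(S)^-\le3\Delta/2$ for $S<0$, unless $-U$ lies in
\[
I=(h_1+2x_*/3,\ h_1+4x_*/3).
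\]
We claim that $\pp(|U|\in I)\le2/3$. Suppose that $|h_j|\ge x_*/3$ for some $j\ge2$. Since $|h_j|\le h_1$, flipping $\varepsilon_j$ maps the event $\{|U|\in I\}$ into its complement, so its probability is at most $1/2$. Otherwise, $\ev\cos(\pi U/(h_1+x_*))$ is a product of positive numbers, while the cosine is at most $-1/2$ on $\{|U|\in I\}$. This proves the claim. As $\pp(S<0)\le1/2$, the increase of $\Phi$ is at most $\frac32\Delta\cdot\frac12+\frac12\Delta\cdot\frac13=\frac{11}{12}\Delta$.
\end{proof}

\noindent{\bf 2.2. Localization.} Let $\sigma$ have law $\mu$ and, given $\sigma$, let $h$ be normal with mean $\beta X(\sigma)$ and covariance $(\beta/n)\mathrm{Id}$. Given $h$, the spins are then independent with means $\tanh(\xi(i)\cdot h)$. The density of $h$ is $\nu=e^{-n\Phi_n}/Z$, where
\[
\Phi_n(h)=\frac{|h|^2}{2\beta}-\frac1n\sum_i\log\cosh(\xi(i)\cdot h),\qquad\ev\Phi_n=\Phi .
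\]
The weights of the wells and gates are
\[
Z_a=\int_{K_a}e^{-n\Phi_n}\,dh,\qquad Z_{ab}=\int_{F_{ab}}e^{-n\Phi_n}\,dh,
\]
the latter with respect to surface measure. Let $\Gamma=n^{-1}\sum_i\xi(i)\xi(i)^T$, and fix a large absolute constant $L_0$.

\begin{lemma}\label{good}
On an event $\Omega$ of probability at least $1-e^{-p}$ the following hold.
\begin{itemize}
\item[(a)] For $z=0$ and for all centres $z$, the matrix $n^{-1}\sum_i\sech^2(\xi(i)\cdot z)\xi(i)\xi(i)^T$ is within $C\sqrt\alpha$ of its mean in operator norm. In particular, $\|\Gamma-\mathrm{Id}\|\le C\sqrt\alpha$.
\item[(b)] $|\Phi_n(h)-\Phi(h)|\le C\sqrt\alpha$ for $|h|\le L_0$.
\item[(c)] For $z=z_a$, $h\in K_a$, and for $z=z_{ab}$, $h\in F_{ab}$,
\[
c|h-z|^2-C\alpha\le\Phi_n(h)-\Phi_n(z)\le C|h-z|^2+C\alpha .
\]
\item[(d)] $n^{-1}\sum_i\min\{(\xi(i)\cdot y)^2,(\xi(i)\cdot y)^4\}\le C|y|^2(\alpha^{1/4}+\alpha^{-1/2}|y|^2)$ for all $y$.
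\end{itemize}
\end{lemma}

\begin{proof}
The sample covariance matrix of $n$ i.i.d.\ subgaussian vectors in $\R^p$ is within $\max(\delta,\delta^2)$ of its mean, $\delta=C(\sqrt p+t)/\sqrt n$, with probability at least $1-2e^{-ct^2}$ \cite[Remark 5.40]{ver}. This gives (a), and also $\ev\|\Gamma\|\le C$.

Let $\varphi$ be $1$-Lipschitz. Let $D$ be the supremum over $|h-z|\le\rho$ of the absolute deviation of $n^{-1}\sum_i[\varphi(\xi(i)\cdot h)-\varphi(\xi(i)\cdot z)]$ from its mean. Symmetrization and the contraction principle \cite[Theorem 4.12]{lt} give $\ev F(D)\le\ev F(4\rho|\sum_i\xi(i)|/n)$ for convex increasing $F$. Hence
\[
\ev\exp\big(nD^2/(64\rho^2)\big)\le2^{p/2}.
\]
With $\varphi=\log\cosh$ and $z=0$ this yields (b).

For (c), let $c_0$ be the constant in Lemma \ref{land}. Apply the bound at each centre with $\rho=2^kC\sqrt\alpha$, $k\ge0$, and threshold $c_0\rho^2/8$. For large $C$ the failure probabilities sum to at most $e^{-2p}$. Thus $\Phi_n-\Phi$ changes by at most $c_0|h-z|^2/2+C\alpha$ between $z$ and $h$. Now use Lemma \ref{land} and $\nabla^2\Phi\le\mathrm{Id}$.

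For (d), take $N=\alpha^{-1/4}$ and $\varphi(x)=\min(x^2,N^2)/(2N)$. Together with (a) and $\ev(\xi(i)\cdot v)^4\le3$, the bound shows that $n^{-1}\sum_i((\xi(i)\cdot v)^2-N^2)_+\le C\alpha^{1/4}$ for all unit vectors $v$. With $v=y/|y|$, split the sum in (d) according to whether $(\xi(i)\cdot v)^2\ge2N^2$.
\end{proof}

We have $-n\Phi_n(z_a)=2n\Delta$ and $-n\Phi_n(z_{ab})=n\Delta+\kappa R_{ab}$. Gaussian integration of (c) therefore gives, on $\Omega$,
\begin{equation}\label{rough}
\begin{aligned}
\log Z_a&=2n\Delta-\tfrac p2\log n+O(p),\\
\log Z_{ab}&=n\Delta+\kappa R_{ab}-\tfrac p2\log n+O(p+\log n).
\end{aligned}
\end{equation}
It also shows the following, with $r=C_0\sqrt\alpha$ and $C_0$ a large constant: all but a fraction $e^{-p}$ of each integral comes from the ball of radius $r$ around its centre.

\medskip
\noindent{\bf 2.3. Fluctuations of the weights.} Let $\zeta(x)=\min\{1,(2-x)_+\}$. For a centre $z$ put
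\[
W(z)=\log\int\zeta(|h-z|/r)\,e^{-n\Phi_n(h)}\,dh,
\]
where we integrate over $\R^p$ if $z=z_a$, and over $\{h_a=h_b\}$ if $z=z_{ab}$. On $\Omega$ these numbers equal $\log Z_a+o(1)$ and $\log Z_{ab}+o(1)$, uniformly. By symmetry, $\ev[W(z_1)|\xi_1]$ is a constant $w_0$, and $\ev[W(z_{12})|\xi_1,\xi_2]$ is a function $w(R_{12})$. We interpolate $w$ linearly and define
\[
T_n=\exp(w_0-w(R_*)).
\]

Give the pair $ab$ the length $\ell_{ab}=\exp((R_*-R_{ab})/d_n)$, so that $\cG_n(\lambda)=\{ab:\ell_{ab}\le\lambda\}$. By Cram\'er's theorem, the tails of $R_{12}/\sqrt n$ are asymptotic to the normal ones, uniformly on $[0,C\sqrt{\log p}]$. Hence
\begin{equation}\label{tail}
\pp(\ell_{12}\le\lambda)\sim\frac{\lambda}{2p}\ \text{ for fixed }\lambda,\qquad \pp(\ell_{12}\le\lambda)\le\frac{C\lambda^2}{p}\ \text{ for all }\lambda\ge1 .
\end{equation}
Finally, put
\[
G_a=\frac1{\sqrt{2p}}\sum_{l\ne|a|}\Big(\frac{R_{al}^2}{n}-1\Big),\qquad G_{ab}=\frac1{\sqrt p}\sum_{l\ne|a|,|b|}\frac{R_{al}R_{bl}-R_{ab}}{n},
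\]
with sums over $1\le l\le p$. We write $o_\pp$ for estimates in probability.

\begin{lemma}\label{fluct}
\begin{itemize}
\item[(a)] $\pp(|W(z_{12})-w(R_{12})|>t\mid R_{12})\le Ce^{-ct^2/p}$. The same bound holds for $W(z_1)-w_0$.
\item[(b)] $w(R+2)-w(R)=2\kappa+O(\sqrt\alpha)$ for $|R|\le n/2$.
\item[(c)] $W(z_1)=w_0+\frac{m^2}{2\eta_1}\sqrt{2p}\,G_1+o_\pp(\sqrt p)$. For fixed $\ell_0$, conditionally on $\ell_{12}\le\ell_0$,
\[
W(z_{12})=w(R_{12})+\frac{m^2}{8\eta_2}\sqrt{2p}\,(G_1+G_2+\sqrt2\,G_{12})+o_\pp(\sqrt p).
\]
\item[(d)] The sequence $T_n$ satisfies \eqref{Tn}.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(z,J,\eta)$ be $(z_1,\{1\},\eta_1)$ or $(z_{12},\{1,2\},\eta_2)$. We condition on the patterns with index in $J$. A prime denotes the coordinates outside $J$. Let $\langle\cdot\rangle$ be the average under the measure that defines $W=W(z)$, so that $y=h-z$ satisfies $|y|\le2r$.

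1) As a function of the remaining entries, $W$ is convex. Its partial derivatives are $\langle h_l\tanh(\xi(i)\cdot h)\rangle$, so it is Lipschitz with constant $2r\sqrt n=2C_0\sqrt p$. Talagrand's concentration inequality for convex Lipschitz functions of independent signs gives (a).

2) For (b) we may assume $\xi_1\equiv1$. Change $\xi_2(i)$ from $-1$ to $1$ at one site. With $x=\xi'(i)\cdot h'$, this adds
\[
\log\cosh(2h_1+x)-\log\cosh x=2\kappa+O(r+|x|)
\]
to the exponent. By Jensen's inequality, the increase of $W$ lies between the averages of this quantity under the old and the new measure. Under either one, $i$ is exchangeable with at least $n/5$ sites. So $\ev\langle x^2\rangle\le5(2r)^2\ev\|\Gamma'\|\le Cr^2$, and (b) follows.

3) Put $t_i=\tanh(\xi(i)\cdot z)$ and $Y=n^{-1/2}\sum_it_i\xi'(i)$. We claim that on $\Omega$
\begin{equation}\label{resp}
\big|\langle h'\rangle-Y/(\eta\sqrt n)\big|=o(r).
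\end{equation}
Expand $\tanh(\xi(i)\cdot h)$ to first order around $\xi(i)\cdot z$. The remainder is at most $\min\{|\xi(i)\cdot y|,(\xi(i)\cdot y)^2\}$. We have $\beta^{-1}-\ev(1-t_i^2)=\eta$. So parts (a) and (d) of Lemma \ref{good} give
\[
\nabla'\Phi_n(h)=\eta h'-Y/\sqrt n+o(r)
\]
in Euclidean norm, uniformly in $|y|\le2r$. Integration by parts, in which only the derivative of $\zeta$ contributes, gives $|\langle\nabla'\Phi_n\rangle|\le1/(nr)=o(r)$. This proves \eqref{resp}.

4) Flipping the entry $\xi_l(i)$, $l\notin J$, changes $W-|Y|^2/(2\eta)$ by
\[
-2\xi_l(i)A_{il}+O(\langle h_l^2\rangle+n^{-1}),\qquad A_{il}=\langle h_l\tanh(\xi(i)\cdot h)\rangle-\frac{t_iY_l}{\eta\sqrt n}.
\]
The squares of the error terms sum to $O(nr^4+\alpha)=o(p)$. On $\Omega$, by \eqref{resp},
\[
\sum_{i,l}A_{il}^2\le2\Big\langle|h'|^2\sum_i(\xi(i)\cdot y)^2\Big\rangle+o(nr^2)=o(p).
\]
Off $\Omega$ this sum is at most $C(p+|Y|^2)$, whose conditional second moment is $O(p^2)$. By \eqref{tail}, the probability of $\Omega^c$ tends to zero even conditionally on $\ell_{12}\le\ell_0$. The Efron--Stein inequality now shows that $W-|Y|^2/(2\eta)$ differs from its conditional mean by $o_\pp(\sqrt p)$.

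In the two cases, $Y_l=mR_{1l}/\sqrt n$ and $Y_l=m(R_{1l}+R_{2l})/(2\sqrt n)$. Expanding $|Y|^2$ gives (c). Here we use that, conditionally on $\ell_{12}\le\ell_0$, the variable $(R_{12}-R_*)/d_n$ is tight by \eqref{tail}. The terms of $G_1,G_2$ that contain $R_{12}$ are therefore of order $\log p/\sqrt p$.

5) By (a) and the conditional estimates just used, there is a realization in $\Omega$ with $R_{12}=R_*+O(d_n)$ and $W(z_{12})=w(R_{12})+O(\sqrt p)$. Likewise there is one with $W(z_1)=w_0+O(\sqrt p)$. Now \eqref{rough} and (b) give (d), because $d_n\sqrt\alpha=O(\sqrt p)$.
\end{proof}

\noindent{\bf 2.4. The local limit.} Define the depths $D_a$ and the effective lengths $L_{ab}$ by
\[
W(z_a)=w_0+\frac{m^2}{2\eta_1}\sqrt{2p}\,D_a,\qquad W(z_{ab})=w(R_*)-\theta_n\log L_{ab}.
\]
Let $\cT$ be the Poisson weighted infinite tree \cite{as}. In it, each vertex is joined to its children by edges whose lengths $\ell$ form a Poisson process of rate one on $(0,\infty)$. Attach independent standard normal marks $G$ to its vertices and edges, and put
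\[
L_{xy}=\ell_{xy}\exp\big(-s_2(G_x+G_y+\sqrt2\,G_{xy})\big).
\]
A vertex with mark $G$ then has a Poisson number of children with $L\le\lambda$. The mean is $\lambda\exp(s_2G+3s_2^2/2)$, and the children have independent $N(s_2,1)$ marks.

\begin{prop}\label{loc}
Fix $\lambda$ and $k$. Consider the balls of radius $k$ around $1$ and $2$ in the graph $\{ab:L_{ab}\le\lambda\}$, marked by $D$ and $L$. They converge jointly in law to the corresponding balls in two independent copies of $\cT$, marked by $G$ and $L$. On these balls $D_a-G_a\to0$ in probability. If $\gamma=0$, they coincide with the balls in $\cG_n(\lambda)$ with probability tending to one.
\end{prop}

\begin{proof}
1) Fix $\ell_0$ and explore $\cG_n(\ell_0)$ from $1$ and $2$ up to depth $k$, revealing each pattern when it is discovered. We may assume that all overlaps of distinct patterns are at most $3\sqrt{n\log p}$ in absolute value. At each stage the undiscovered patterns are independent. Each is uniform, conditioned on being adjacent with neither sign to the vertices whose neighbours have been listed.

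Suppose that a uniform pattern is adjacent to two revealed vertices $a,b$. Then its scalar product with one of $\pm\xi_a\pm\xi_b$ is at least $(2-o(1))\sqrt{2n\log p}$. By Hoeffding's inequality this has probability $p^{-2+o(1)}$. So, by \eqref{tail}, the lengths at each explored vertex converge to a Poisson process of rate one on $(0,\ell_0]$, independently of the past.

Given its overlap with its parent, a new pattern has an overlap with any other revealed pattern of mean $O(\log p)$ and variance $O(n)$. By Chebyshev's inequality it closes a cycle, or joins the two explorations, with probability $o(1)$. Thus the two balls converge to those in independent copies of $\cT$ restricted to $\ell\le\ell_0$.

2) Condition on the exploration. The revealed patterns contribute $O(\log p/\sqrt p)$ to the marks $G_a,G_{ab}$ in the balls. The remaining summands are i.i.d. Under the uniform law of $\xi_l$, the variables
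\[
(R_{al}^2/n-1)/\sqrt2\quad\text{and}\quad(R_{al}R_{bl}-R_{ab})/n
\]
are centred and have bounded moments, and their covariance matrix tends to the identity. The conditioning removes an event of probability $O(1/p)$. By H\"older's inequality it changes the means by $O(p^{-3/4})$ and the covariances by $o(1)$. Lyapunov's central limit theorem shows that the marks converge to independent standard normal variables.

3) Let a graph on $V$ and a set $B\subset V$ be defined from the patterns, equivariantly under permutations and sign changes. Write $N_k(a)$ for the ball of radius $k$ around $a$. Counting pairs $(a,b)$ with $b\in B\cap N_k(a)$ gives
\begin{equation}\label{mtp}
\pp\big(N_k(1)\cap B\ne\emptyset,\ |N_{2k}(1)|\le N\big)\le N\,\pp(1\in B).
\end{equation}
By Lemma \ref{fluct}(b),(c) and \eqref{tail}, the relations
\[
D_a=G_a+o_\pp(1),\qquad\log L_{ab}=\log\ell_{ab}-s_2(G_a+G_b+\sqrt2\,G_{ab})+o_\pp(1)
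\]
hold at the vertex $1$ and on all its edges in $\cG_n(\ell_0)$. By \eqref{mtp} they hold throughout the two balls. This proves the convergence for the graph $\{L\le\lambda,\ \ell\le\ell_0\}$.

4) It remains to let $\ell_0\to\infty$. Suppose that $|R_{12}|\le n/2$, $\ell_{12}>1$ and $L_{12}\le\lambda$. Lemma \ref{fluct}(b) then gives
\[
W(z_{12})-w(R_{12})\ge\theta_n\big(\tfrac12\log\ell_{12}-\log\lambda\big).
\]
Since $\theta_n^2\ge cp$, Lemma \ref{fluct}(a) and \eqref{tail} show that for large $\ell_0$
\[
2p\,\pp(L_{12}\le\lambda,\ \ell_{12}>\ell_0)\le C\sum_{j\ge\lfloor\log\ell_0\rfloor}e^{2j-c(j/2-\log\lambda)^2}+4pe^{-n/8}.
\]
This tends to zero as $n\to\infty$ and then $\ell_0\to\infty$. Apply \eqref{mtp} to the graph $\{L\le\lambda,\ \ell\le\ell_0\}$, with $B$ the set of endpoints of the omitted edges. The limiting balls in this graph are tight uniformly in $\ell_0$, since the tree $\{L\le\lambda\}$ is locally finite. The omitted edges can therefore be neglected. For $\gamma=0$ we have $s_2=0$, so the last claim follows from step 3.
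\end{proof}

\section{Bounds on the Dirichlet form}

In this section we compare the dynamics with a network on $V$. The Dirichlet form is
\[
\cE(f)=\sum_{\{\sigma,\sigma^i\}}\min(\mu(\sigma),\mu(\sigma^i))\,(f(\sigma^i)-f(\sigma))^2 .
\]
Let $E$ and $P$ refer to the joint law of $(\sigma,h)$ from subsection 2.2, and let $a(h)$ be the index of the cone that contains $h$. Put
\[
\chi_a(\sigma)=P(h\in K_a|\sigma),\quad\pi_a=Z_a/Z,\quad c_{ab}=Z_{ab}/Z,\quad\mu^a=\chi_a\mu/\pi_a,\quad f_a=\mu^a(f).
\]
Thus $\mu^a$ is the law of $\sigma$ given $h\in K_a$. For $A\subset V$ let $\chi_A=\sum_{a\in A}\chi_a$ and $c(A)=\sum_{a\in A,b\notin A}c_{ab}$. On $\Omega$ we have $|R_{ab}|=o(n)$, so \eqref{rough} gives
\begin{equation}\label{crude}
\pi_a=e^{-O(p)},\qquad c_{ab}=e^{-n\Delta+o(n)}.
\end{equation}
Lemma \ref{good}(c) and Gaussian tail bounds give, on $\Omega$ and for every fixed $\delta>0$,
\begin{equation}\label{conc}
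\mu^a(|X-me_a|>\delta)\le e^{-c(\delta)n},\qquad\chi_a\ge1-e^{-cn}\ \text{ on }M_a .
\end{equation}

\begin{prop}\label{dir}
With probability tending to one, for all functions $f$, pairs $ab$ and sets $A$:
\begin{itemize}
\item[(a)] $E(f(\sigma)-f_{a(h)})^2\le e^{11n\Delta/12+o(n)}\cE(f)$;
\item[(b)] $c_{ab}(f_a-f_b)^2\le n^C\cE(f)$;
\item[(c)] $\mu(\chi_A(1-\chi_A))\le c(A)$ and $\cE(\chi_A)\le n\,c(A)$.
\end{itemize}
\end{prop}

\begin{proof}
We work on $\Omega$.

1) Let $F(h)=E[f|h]$. The spins are independent given $h$, so
\[
E\Var(f|h)\le\sum_iE\Var\big(f\,|\,h,(\sigma(j))_{j\ne i}\big)\le\sum_iE\Var\big(f\,|\,(\sigma(j))_{j\ne i}\big)\le\cE(f).
\]
Moreover, $\nabla F=\operatorname{Cov}(f,nX|h)$, and the conditional covariance matrix of $nX$ is at most $n\Gamma\le2n\,\mathrm{Id}$. Hence
\begin{equation}\label{grad}
\int|\nabla F|^2\,d\nu\le2n\,\cE(f).
\end{equation}

2) Let $\bar F_a$ be the Lebesgue average of $F$ over the ball $B_a$ of radius $r$ around $z_a$. Conditional means minimize the square error, so it suffices to prove (a) with $\bar F_a$ in place of $f_a$.

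Since $|X|^2\le2$, we have $\min\mu\ge e^{-3n}$, and so $(\max f-\min f)^2\le ne^{3n}\cE(f)$. For large $L_0$ we have $P(|h|>L_0)\le e^{-4n}$. This event therefore contributes at most $\cE(f)$.

Now let $h\in K_a$ with $|h|\le L_0$, let $h'\in B_a$, and put $h_t=(1-t)h+th'$. Lemmas \ref{land}(c) and \ref{good}(b) give $\nu(h)\le e^{11n\Delta/12+o(n)}\nu(h_t)$. Therefore
\[
(F(h)-\bar F_a)^2\nu(h)\le e^{11n\Delta/12+o(n)}\frac1{|B_a|}\int_{B_a}\int_0^1(|\nabla F|^2\nu)(h_t)\,dt\,dh' .
\]
Integrate over $h$. Substitute $h_t$ for $h$ when $t\le1/2$, and for $h'$ when $t>1/2$. This costs a factor of at most $(2L_0/r)^p=e^{o(n)}$. Summing over $a$ and using step 1 proves (a).

3) For (b), let $u=(z_a-z_b)/2$, and let $D$ be the ball of radius $r$ around $z_{ab}$ in $F_{ab}$. It carries at least half of $Z_{ab}$. For $h\in D$ put $\varphi_h(t)=\Phi_n(h+tu)$, and let $I=\{i:\xi_a(i)\ne\xi_b(i)\}$. Then
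\[
\varphi_h'(0)=-\frac{x_*}n\sum_{i\in I}\xi_a(i)\tanh(\xi(i)\cdot h).
\]
Condition on $\xi_a+\xi_b$ and on all other patterns. This determines every $\xi(i)\cdot h$ for $h\in D$, and hence the weight $e^{-n\Phi_n}$ on $D$. The signs $\xi_a(i)$, $i\in I$, remain independent and uniform. By Hoeffding's inequality, each $h\in D$ belongs to
\[
D'=\{h\in D:\ n\varphi_h'(0)^2\le8x_*^2\log n\}
\]
with conditional probability at least $1-2n^{-4}$. By Markov's inequality and a union bound, with probability tending to one $D'$ carries at least half of the weight of $D$, for all pairs $ab$.

4) For $i\in I$ we have $\xi(i)\cdot h=\xi(i)\cdot(h-z_{ab})$. The average of the absolute values of these numbers is $O(r)$. Also $|I|=n/2+o(n)$. Hence, uniformly in $h\in D$ and $|t|\le1$,
\[
\varphi_h''(t)=\frac{x_*^2}{2\beta}-\frac{x_*^2}n\sum_{i\in I}\sech^2(\xi(i)\cdot h+tx_*\xi_a(i))=\frac{x_*^2}2\psi''(tx_*)+o(1).
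\]
Convexity of $\psi(\sqrt s)$ gives $\psi(tx_*)\le-2\Delta t^2$. Thus
\[
\varphi_h(t)-\varphi_h(0)\le t\varphi_h'(0)-\Delta t^2/2\le\varphi_h'(0)^2/(2\Delta).
\]
So $\nu(h)\le n^C\nu(h+tu)$ for $h\in D'$ and $|t|\le1$. Integrating along these parallel segments and using \eqref{grad}, we get for every $t\in[0,1]$
\[
\int_{D'}(F(h+tu)-F(h-tu))^2\nu(h)\,dh\le n^C\cE(f).
\]
For $t\in[1-r,1]$, the point $h+tu$ lies in $K_a$ and is within $O(r)$ of $z_a$. So $\nu(h)\le e^{-n\Delta+o(n)}\nu(h+tu)$ by Lemma \ref{good}(b). By (a) and Jensen's inequality,
\[
\frac1r\int_{1-r}^1\int_{D'}(F(h+tu)-f_a)^2\nu(h)\,dh\,dt\le e^{-n\Delta+o(n)}\int_{K_a}(F-f_a)^2d\nu\le\cE(f).
\]
The same holds for $h-tu$ and $f_b$. Since $\int_{D'}\nu\ge c_{ab}/4$, the three bounds together give (b).

5) For a normal law with covariance $(\beta/n)\mathrm{Id}$, the Gaussian isoperimetric inequality bounds $P(K)(1-P(K))$ by $\sqrt{\pi\beta/(2n)}$ times the integral of the density over $\partial K$. Apply this to $K=\bigcup_{a\in A}K_a$ given $\sigma$, and average over $\sigma$. This gives the first part of (c).

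The laws of $h$ given $\sigma^i$ and given $\sigma$ have $\chi^2$-divergence $e^{4\beta\alpha}-1\le1$. Hence $(\chi_A(\sigma^i)-\chi_A(\sigma))^2\le\chi_A(\sigma)(1-\chi_A(\sigma))$, and the second part follows.
\end{proof}

We now translate these bounds into statements on the dynamics. Let $Q_a$ be the law of the dynamics started from $\mu^a$, and let $k_t(a,b)$ be the expectation of $\chi_b(\sigma_t)$ under $Q_a$. Put $t_0=e^{23n\Delta/24}$.

\begin{lemma}\label{dyn}
With probability tending to one the following hold, uniformly in $a$.
\begin{itemize}
\item[(a)] If the initial law is at most $N\mu$, the probability that $|\chi_A(\sigma_s)-\chi_A(\sigma_0)|>\varepsilon$ for some $s\le t$ is at most $CNtn\,c(A)/\varepsilon^2$.
\item[(b)] Let $f$ be the density of $\sigma_t$ with respect to $\mu$ under $Q_a$, where the process may be killed on hitting a given set. Then $0\le f\le1/\pi_a$ and, for all pairs $bb'$,
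\[
\pi_a|f_b-f_{b'}|\le n^C\big(tZ_{bb'}/Z_a\big)^{-1/2}.
\]
Without killing, $k_t(a,b)=\pi_bf_b$.
\item[(c)] The laws $P_a$ and $Q_a$ can be coupled so that, with probability $1-o(1)$, the two processes start in $M_a$, visit no other memory up to time $t_0$, and agree afterwards. For $t\ge t_0$, the law of $\sigma_t$ under either of them is within $o(1)$ of $\sum_bk_t(a,b)\mu^b$ in total variation.
\end{itemize}
\end{lemma}

\begin{proof}
1) For the stationary chain, $f(\sigma_s)-f(\sigma_0)$ is half the difference of an increment of a forward martingale and an increment of a backward martingale \cite{lz}. Each martingale has variance $2t\cE(f)$ at time $t$. By Doob's inequality, $\sup_{s\le t}(f(\sigma_s)-f(\sigma_0))^2$ has mean at most $Ct\cE(f)$. Now (a) follows from Proposition \ref{dir}(c).

2) If the initial density is $g$, the spectral theorem gives $\cE(f)\le\mu(g^2)/t$, with or without killing. For $g=\chi_a/\pi_a$ we have $g\le1/\pi_a$ and $\mu(g^2)\le1/\pi_a$. So (b) follows from the maximum principle and Proposition \ref{dir}(b).

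3) The initial law of $P_a$ is $\rho_a(\sigma)=e^{nx_*X\cdot e_a}/(2\cosh x_*)^n$. By \eqref{rough}, the normalizing constant of $\mu$ is
\[
2^n(n/2\pi\beta)^{p/2}Z=2^ne^{2n\Delta+O(p)}.
\]
Since $x_*X\cdot e_a-\beta|X|^2/2\le x_*^2/(2\beta)$, we get $\rho_a\le e^{O(p)}\mu$. Also $\rho_a(|X-me_a|^2)\le m^2\|\Gamma-\mathrm{Id}\|^2+\alpha=o(1)$. Thus both $\rho_a$ and $\mu^a$ are at most $e^{o(n)}\mu$ and give $M_a$ probability $1-o(1)$.

By (a), \eqref{crude} and \eqref{conc}, both processes keep $\chi_a\ge1-o(1)$ up to time $t_0$, with probability $1-o(1)$. For $t\ge t_0$ the density $f$ of either process has $\cE(f)\le e^{o(n)}/t_0$. By Proposition \ref{dir}(a), it is exponentially close to $\sum_bf_b\chi_b$ in $L^2(\mu)$. In particular, both laws at time $t_0$ are within $o(1)$ of $\mu^a$. A maximal coupling at time $t_0$ completes the proof.
\end{proof}

\section{Proof of the main results}

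Fix $\lambda$ and write $t=t_n(\lambda)$, so that $t=e^{n\Delta+o(n)}\ge t_0$. By Skorokhod's representation we may assume that the convergence in Proposition \ref{loc} is almost sure, and that the estimates of section 3 hold for all large $n$. We identify the vertices near $1$ with their limits in $\cT$, so that $1$ becomes the root $o$. The definitions of $D$, $L$ and $T_n$ give
\begin{equation}\label{key}
\frac{tZ_{bb'}}{Z_1}=\Big(\frac{\lambda e^{-s_1G_o+o(1)}}{L_{bb'}}\Big)^{\theta_n},\qquad\log\frac{Z_b}{Z_{b'}}=\frac{m^2}{2\eta_1}\sqrt{2p}\,(D_b-D_{b'})+o(1).
\end{equation}

Call an edge of $\cT$ \emph{open} if $L<\lambda e^{-s_1G_o}$, and let $\cC$ be the open cluster of the root. This is the branching process of the introduction. Almost surely no edge lies exactly at the threshold, and all marks are distinct. If $\cC$ is infinite, its marks are unbounded. Let $\mathcal A$ be the event that the root has the largest mark in $\cC$. It has probability $u_\gamma(\lambda)$. Almost surely a small change of $\lambda$ does not change whether $\mathcal A$ occurs, so $u_\gamma$ is continuous.

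We will use two consequences of Lemma \ref{dyn} and \eqref{key}, in which factors $n^C$ are absorbed because $\log n=o(\theta_n)$. First, if $\cC$ is finite, then $t\,c(\cC)/\pi_1\le e^{-c\theta_n}$, and so
\begin{equation}\label{stay}
\inf_{s\le t}\chi_\cC(\sigma_s)\longrightarrow1\quad\text{in }Q_1\text{-probability}.
\end{equation}
Second, for fixed $b,b'\in\cC$ and $f$ as in Lemma \ref{dyn}(b) with $a=1$, summation along an open path gives
\begin{equation}\label{flat}
\pi_1|f_b-f_{b'}|\le e^{-c\theta_n}.
\end{equation}
In both statements $c>0$ depends on the realization of $\cT$.

\begin{proof}[Proof of Theorem \ref{main}]
1) Suppose that $\mathcal A$ occurs. Then $\cC$ is finite. For $b\in\cC\setminus\{1\}$ we have $k_t(1,b)=\pi_bf_b\le Z_b/Z_1\to0$. So $k_t(1,1)\to1$ by \eqref{stay}.

Suppose that $\mathcal A$ does not occur, and let $b\in\cC$ have a larger mark than the root. Since $\pi_bf_b\le1$, \eqref{flat} gives
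\[
k_t(1,1)=\pi_1f_1\le\pi_1f_b+o(1)\le Z_1/Z_b+o(1)\longrightarrow0 .
\]
The semigroup is positive semidefinite and commutes with $\sigma\mapsto-\sigma$, so $k_t(1,-1)\le k_t(1,1)\to0$ as well.

2) By Lemma \ref{dyn}(c) and \eqref{conc}, $E_1|X_1(\sigma_t)-m|\to0$ in the first case, and $E_1|X_1(\sigma_t)|\to0$ in the second. The same holds for the vertex $2$, with an independent copy of $\mathcal A$. By exchangeability, the first fraction in the theorem has mean $u_\gamma(\lambda)+o(1)$ and variance $o(1)$, and the second has mean $1-u_\gamma(\lambda)+o(1)$ and variance $o(1)$. In the same way,
\begin{equation}\label{trace}
\frac1{2p}\sum_{a\in V}k_t(a,a)\longrightarrow u_\gamma(\lambda)\quad\text{in probability}.
\end{equation}
The estimate \eqref{Tn} is Lemma \ref{fluct}(d).

3) Let $\gamma=0$. Then $\cC$ is a Poisson($\lambda$) Galton--Watson tree with i.i.d.\ marks, which we transform into uniform ones. Let $v$ be the mark of the root. Let $x$ be the probability that all marks in the subtree of a given child are below $v$. Then $x=ve^{-\lambda(1-x)}$, and $v\mapsto x$ is an increasing bijection from $(0,1)$ onto $(0,q)$. Hence
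\begin{equation}\label{cov}
\pp(\mathcal A\,|\,v)\,dv=e^{-\lambda(1-x)}\,dv=(1-\lambda x)\,dx .
\end{equation}
Integrating over $(0,q)$ gives $u_0(\lambda)=q-\lambda q^2/2$. For $\lambda>1$ this is not equal to $1-\lambda/2$ identically, so $u_0$ is not analytic at $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spec}]
1) Apply Proposition \ref{dir}(a) on the subspace $\{f:f_a=0\text{ for all }a\}$, which has codimension at most $2p$. The min-max principle gives the bound on $\Lambda_{2p+1}$. Parts (a) and (b) with \eqref{crude} give $\Var_\mu f\le e^{n\Delta+o(n)}\cE(f)$, which bounds $\Lambda_2$ from below.

Let $\phi_a=\chi_a/\sqrt{\pi_a}$. By part (c), the Gram matrix of the $\phi_a$ in $L^2(\mu)$ is within $e^{-n\Delta+o(n)}$ of the identity, and $\cE(\phi_a)\le e^{-n\Delta+o(n)}$. This bounds $\Lambda_{2p}$ from above.

2) The squared distance of $\phi_a$ from the span of the first $2p$ eigenfunctions is at most $\cE(\phi_a)/\Lambda_{2p+1}\le e^{-cn}$. The projections of the $\phi_a$ therefore form a basis of this span that is orthonormal up to exponentially small errors. The diagonal matrix elements of the semigroup with respect to the $\phi_a$ are $k_t(a,a)$. Hence
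\[
\sum_{k\le2p}e^{-t\Lambda_k}=\sum_ak_t(a,a)+o(1).
\]
For $\lambda'<\lambda<\lambda''$ we have, uniformly in $\Lambda\ge0$,
\[
e^{-t_n(\lambda'')\Lambda}-o(1)\le\mathbf 1\{\Lambda\le1/t_n(\lambda)\}\le e^{-t_n(\lambda')\Lambda}+o(1).
\]
The theorem follows from \eqref{trace} and the continuity of $u_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{age}]
By Lemma \ref{dyn}(c) we may work under $Q_1$. Since $\gamma=0$, we have $s_1=s_2=0$, and $\cC$ is the local limit of $\cC_n(\lambda)$. Moreover, $Z_b/Z_1=e^{o(\theta_n)}$ for every fixed $b\in\cC$. Thus \eqref{flat} improves to
\begin{equation}\label{flat2}
\pi_b|f_b-f_{b'}|\longrightarrow0\quad\text{for fixed }b,b'\in\cC .
\end{equation}

1) Let $\cC$ be finite. By \eqref{stay} and \eqref{conc}, no memory outside $\cC$ is visited up to time $t$. Fix $b'\in\cC$ and kill the process on hitting $M_{b'}$. Its density $f$ vanishes on $M_{b'}$, so $f_{b'}\le e^{-cn}/\pi_1$ by \eqref{conc}. By \eqref{flat2}, $\sum_{b\in\cC}\pi_bf_b\to0$. This sum is the expectation of $\chi_\cC(\sigma_t)$ on the event that $M_{b'}$ has not been hit. By \eqref{stay}, that event has probability $o(1)$.

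2) Now let $f$ be the density without killing, and let $\cC$ be finite or infinite. If $b,b'\in\cC$ and $G_{b'}>G_b$, then \eqref{flat2} gives
\[
k_t(1,b)\le\pi_bf_{b'}+o(1)\le Z_b/Z_{b'}+o(1)\longrightarrow0 .
\]
By Lemma \ref{dyn}(c) and \eqref{conc}, $\sigma_t$ lies in some memory with probability $1-o(1)$, and in $M_b$ with probability $k_t(1,b)+o(1)$. If $\cC$ is finite, this memory is therefore the vertex of $\cC$ with the largest mark, which is $a_n(\lambda)$. This proves (a). If $\cC$ is infinite, the distance of this memory from $1$ tends to infinity in probability.

3) It remains to compute two probabilities on the tree. We use the mass transport principle, which $\cT$ satisfies \cite{as}, and the notation of \eqref{cov}. Given $v$ and $\mathcal A$, Poisson thinning shows that $\cC$ is a Poisson($\lambda x$) Galton--Watson tree, with edge lengths independent and uniform on $(0,\lambda)$.

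The probability that $\cC$ is finite and has its largest mark at distance $k$ from the root is
\[
\ev\big[\#\{b\in\cC:\ \dist(o,b)=k\};\ \mathcal A\big]=\int_0^q(\lambda x)^k(1-\lambda x)\,dx .
\]
This is the expression in (b).

For (c), take $\lambda=\lambda_2\le1$, so that $\cC$ is finite and $q=1$. By (a), the two memories agree exactly when the largest mark of $\cC$ lies in the cluster $\cC'$ of the root at level $\lambda_1$. Given $v$ and $\mathcal A$, the cluster $\cC'$ is a Poisson($\lambda_1x$) Galton--Watson tree. The limiting probability is therefore
\[
\ev\big[|\cC'|;\ \mathcal A\big]=\int_0^1\frac{1-\lambda_2x}{1-\lambda_1x}\,dx=\frac{\lambda_2}{\lambda_1}+\frac{\lambda_2-\lambda_1}{\lambda_1^2}\log(1-\lambda_1).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{as} D. Aldous, J. M. Steele. The objective method: probabilistic combinatorial optimization and local weak convergence. In \emph{Probability on Discrete Structures}, Springer, 2004.
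\bibitem{ags} D. J. Amit, H. Gutfreund, H. Sompolinsky. Spin-glass models of neural networks. \emph{Phys. Rev. A} 32 (1985).
\bibitem{adh} M. an der Heiden. \emph{Metastability of Markov chains and in the Hopfield model}. Doctoral thesis, TU Berlin, 2007.
\bibitem{bb} R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276 (2019).
\bibitem{bbi} A. Bianchi, A. Bovier, D. Ioffe. Sharp asymptotics for metastability in the random field Curie--Weiss model. \emph{Electron. J. Probab.} 14 (2009).
\bibitem{bim} G. Biroli, R. Monasson. Relationship between long timescales and the static free-energy in the Hopfield model. \emph{J. Phys. A} 31 (1998).
\bibitem{begk} A. Bovier, M. Eckhoff, V. Gayrard, M. Klein. Metastability in stochastic dynamics of disordered mean-field models. \emph{Probab. Theory Related Fields} 119 (2001).
\bibitem{bg} A. Bovier, V. Gayrard. Hopfield models as generalized random mean field models. In \emph{Mathematical Aspects of Spin Glasses and Neural Networks}, Birkh\"auser, 1998.
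\bibitem{bhm} A. Bovier, F. den Hollander, S. Marello. Metastability for Glauber dynamics on the complete graph with coupling disorder. arXiv:2107.04543.
\bibitem{bm} A. Bovier, D. M. Mason. Extreme value behavior in the Hopfield model. \emph{Ann. Appl. Probab.} 11 (2001).
\bibitem{cw} J. \v Cern\'y, T. Wassmer. Aging of the Metropolis dynamics on the random energy model. \emph{Probab. Theory Related Fields} 167 (2017).
\bibitem{hop} J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA} 79 (1982).
\bibitem{klr} F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907.
\bibitem{lt} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lz} T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158 (1988).
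\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{pf} L. Pastur, A. Figotin. Exactly soluble model of a spin glass. \emph{Soviet J. Low Temp. Phys.} 3 (1977).
\bibitem{rprt} S. Romani, I. Pinkoviezky, A. Rubin, M. Tsodyks. Scaling laws of associative memory retrieval. \emph{Neural Comput.} 25 (2013).
\bibitem{rt} E. Russo, A. Treves. Cortical free association dynamics: distinct phases of a latching network. arXiv:1203.1067.
\bibitem{shk} M. Shkolnikov. Metastability in the generalized Hopfield model with finitely many patterns. arXiv:0903.3050.
\bibitem{ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\end{thebibliography}

\end{document}
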